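# Minimax rates for the centre exponent of regression errors with many independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the centre exponent ζ of a symmetric error distribution in a linear regression with $n$ observations and $d$ covariates. The covariates are independent, standardized and possibly discrete, with bounded moments of every order, and $d$ is at most a small multiple of $n$. The errors have a bounded fourth moment and a known second-order exponent κ. For $\zeta\ne1$ we determine the minimax rate up to constants. If also $\zeta<2$, the rate for directly observed errors is attainable exactly when $d=O(n^{2\kappa/(\zeta+2\kappa)})$; other thresholds apply for $\zeta\ge2$. Beyond the threshold the rate is that of a normal deconvolution problem, and it slows to $(\log n)^{-\kappa/2}$ when $d$ is proportional to $n$. For $\kappa\ge1/2$ we also find the minimax separation rate for testing $\zeta=1$. The lower bounds rest on an inequality for Fisher information with the regression coefficients integrated out. An explicit algorithm attains them without knowledge of ζ.

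**Keywords** Centre exponent · Deconvolution · Fisher information · Growing dimension · Minimax lower bound

## 1 Introduction

Suppose that $Y_i=X_i^{\rm T}\beta+U_i$, $i=1,\dots,n$, where $\beta\in\mathbb R^d$ is unknown and the $X_i$ are independent and identically distributed. The errors $U_i$ are independent of each other and of the covariates. Their common distribution $F$ is symmetric, and

$$\mathbb P(|U_1|\le u)=au^\zeta\{1+O(u^\kappa)\}\quad\text{as }u\downarrow0 .$$

The centre exponent ζ distinguishes a pole of the error density ($\zeta<1$) from a zero ($\zeta>1$) and from the standard case $\zeta=1$.

Lai and Lee (2013) proposed estimating ζ by inserting reciprocals of $L_p$ residuals into the estimator of Hill (1975). For fixed $d$ and $\zeta\neq2$ they report errors of order $n^{-\kappa/(\zeta+2\kappa)+\epsilon}$, and they leave the best possible rate open. If the errors were observed, the optimal order would be $n^{-\kappa/(\zeta+2\kappa)}$: see Hall and Welsh (1984) and Drees (1998). We call this the oracle rate. Their results thus suggest that fitting β costs almost nothing. For $1\neq\zeta<2$, the explanation is that the singularity itself allows β to be estimated faster than $n^{-1/2}$ (Ibragimov and Has'minskii 1981; Lai and Lee 2005).

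We determine how far this conclusion extends. Once $d$ exceeds an explicit threshold, no procedure attains the oracle rate. We find the best rate on both sides of the threshold, with no logarithmic gap between the bounds.

The closest earlier work concerns residuals or coefficients. Mammen (1996) studies the distortion of the residual empirical process in growing dimension. El Karoui and Purdom (2018) use the fact that, for $d$ proportional to $n$, prediction errors behave like the true errors plus normal noise, and they propose deconvolving them. Our estimator borrows this idea. Compton and Schramm (2026) bound the risk of estimating β through the Hellinger modulus at level $d/n$, and their lower bound covers normal designs with symmetric unimodal errors. Our scale σ below is a modulus of this kind.

These results do not limit what an arbitrary procedure can learn about $F$. Nor do the classical deconvolution bounds of Carroll and Hall (1988) and Fan (1991) apply directly. Here the covariates are observed, and one vector β is shared by all observations. Moreover, the feature of $F$ being estimated governs how well β can be recovered. Our main task is to show that none of this lets a procedure escape the deconvolution rate.

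Section 2 states the results, Sect. 3 gives the algorithm and Sect. 4 discusses their scope. The proofs are in the Appendix.

## 2 Theory

Write $|\cdot|$ for the Euclidean norm. We assume throughout that

**(D)** the coordinates of $X_1$ are independent, with mean 0, variance 1 and $\mathbb E|X_{1k}|^p\le\mu_p$ for all $k$ and $p$, where the finite constants $\mu_p$ do not depend on $n$ or $d$.

The coordinates may have different laws and need not have densities. A model with an intercept is covered when its other covariates are symmetric. Indeed, multiplying each $(Y_i,X_i)$ by an independent random sign gives an equivalent experiment satisfying (D).

Fix $\kappa>0$ and $A\ge1$. Let $\mathcal F(\zeta)$ consist of the symmetric distributions with $\mathbb EU^4\le A$ for which $G(u)=\mathbb P(|U|\le u)$ satisfies

$$|G(u)-au^\zeta|\le Au^{\zeta+\kappa},\qquad 0<u\le1,\tag{1}$$

for some $a\in[1/A,A]$. The inequality then holds for all $u>0$.

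For $0<t\le1$ put

$$D_\zeta(t)=1+\int_t^1u^{\zeta-3}\,du,\qquad \omega_\zeta(t)=t^2D_\zeta(t)\quad(\zeta\ne1),\qquad\omega_1(t)=t^2 .$$

Define $\sigma=\sigma(\zeta)$ by $\omega_\zeta(\sigma)=d/n$, and set $N=n\sigma^{\zeta+2\kappa}$. Our rate is

$$r(\zeta)=h(\zeta)^\kappa,\qquad h(\zeta)=\begin{cases}n^{-1/(\zeta+2\kappa)},&N\le1,\\ \sigma\,(1+\log N)^{-1/2},&N>1.\end{cases}\tag{2}$$

The following lemma reduces the information in the whole sample to the information about a single error.

**Lemma 1** *Let β be drawn from any prior, independently of the covariates and errors, and let $\mathcal D_j$ be the σ-field generated by the first $j$ observations. For a function ℓ with $\mathbb E\ell(U_1)=0$ and $\mathbb E\ell(U_1)^2<\infty$, put*

$$M_j=\mathbb E\Big\{\sum_{i\le j}\ell(U_i)\,\Big|\,\mathcal D_j\Big\},\qquad m_j=\mathbb E\{\ell(U_j)\mid\mathcal D_j\}.$$

*Then $\mathbb EM_n^2\le4n\max_{n<j\le2n}\mathbb Em_j^2$.*

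When ℓ is the score for a parameter of $F$, $\mathbb EM_n^2$ is the Fisher information of the likelihood integrated over β. We apply the lemma to a perturbation of $F$ that changes its centre exponent but has no low frequencies.

**Theorem 1** *Fix $\zeta,\kappa>0$, with $\kappa\ge1/2$ if $\zeta=1$, and write $r=r(\zeta)$. There are positive constants $A_0,\lambda_0,C,n_0$, depending only on $\zeta,\kappa,\mu_4$, with the following property. Let $A\ge A_0$, $n\ge n_0$, $1\le d\le n$ and $0<\lambda\le\lambda_0$, and put $\zeta_j=\zeta+j\lambda r$ for $j=0,1$. Then there exist $F_j\in\mathcal F(\zeta_j)$ and a prior on $\{|\beta|\le1\}$ under which the two marginal laws of the sample are within total variation distance $C\lambda$. Consequently, for every design satisfying* (D) *and every estimator $\hat\zeta$,*

$$\max_{j=0,1}\ \sup_{|\beta|\le1}\mathbb P_{\beta,F_j}\big(|\hat\zeta-\zeta_j|\ge\lambda r/2\big)\ge(1-C\lambda)/2 .$$

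The bound holds for each design separately, even if its law is known. The next theorem shows that the bound is sharp.

**Theorem 2** *Fix $\kappa$, $A$, $(\mu_p)$, a compact set $J\subset(0,\infty)$ and $\alpha\in(0,1)$. There are constants $M,n_0$, and $c_0\in(0,1/2]$ depending only on $\mu_4$, such that the following hold for $n\ge n_0$ and $1\le d\le c_0n$. Both bounds are uniform over $\zeta\in J$, $F\in\mathcal F(\zeta)$, $\beta\in\mathbb R^d$ and designs satisfying* (D).

(i) *If $1\notin J$, the estimator $\hat\zeta$ of Sect. 3 satisfies*
$$\mathbb P\{|\hat\zeta-\zeta|>Mr(\zeta)\}\le\alpha .$$

(ii) *If $1\in J$ and $\kappa\ge1/2$, the estimator $\tilde\zeta$ of Sect. 3 satisfies*
$$\mathbb P\{|\tilde\zeta-\zeta|>Mr(1)+|\zeta-1|/2\}\le\alpha .$$

For $\zeta\ne1$ we have $r(\zeta+\lambda r)\asymp r(\zeta)$, by (13) below. Hence, for large $A$, $r(\zeta)$ is the minimax rate on any nondegenerate compact interval that excludes 1.

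By (ii), the test that rejects $\zeta=1$ when $|\tilde\zeta-1|>Mr(1)$ has level α. Its power is at least $1-\alpha$ when $|\zeta-1|>4Mr(1)$. By Theorem 1, no test has asymptotically nontrivial worst-case power at separation $o\{r(1)\}$.

Evaluating (2) gives the thresholds.

**Corollary 1** *Let $d\le c_0n$ and let $A$ be large. Consider estimation when $\zeta\neq1$, or testing when $\zeta=1$ and $\kappa\ge1/2$. The oracle rate is attainable if and only if $d=O(d^*)$, where the orders of σ and $d^*$ are as follows.*

| Centre exponent | σ | $d^*$ |
|---|---|---|
| $\zeta<2,\ \zeta\ne1$ | $(d/n)^{1/\zeta}$ | $n^{2\kappa/(\zeta+2\kappa)}$ |
| $\zeta=2$ | $[d/\{n\log(n/d)\}]^{1/2}$ | $n^{\kappa/(1+\kappa)}\log n$ |
| $\zeta>2$ or $\zeta=1$ | $(d/n)^{1/2}$ | $n^{1-2/(\zeta+2\kappa)}$ |

*If $d\ge n^\epsilon d^*$ for a fixed $\epsilon>0$, the optimal rate is $\sigma^\kappa(\log n)^{-\kappa/2}$.*

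In the first row, $d^*$ has the same order as the optimal number of order statistics in Hill's estimator. In the common case $\kappa=\zeta$, it equals $n^{2/3}$ throughout that row but only $n^{1/3}$ at $\zeta=1$. The drop occurs because a regular error density has no singularity to help locate β.

## 3 Computational algorithm

The algorithm uses two statistics. Each is computed from residuals $W_i=Y_i-X_i^{\rm T}b$ on a block of observations that was not used to obtain $b$.

The first uses a deconvoluting kernel in the sense of Stefanski and Carroll (1990). Fix a smooth, real, even function $k$ supported in $[-1,1]$ such that $K(x)=\int k(s)\cos(sx)\,ds$ is nonnegative and not identically zero. The convolution square of an even bump function will do. For $v\ge0$ and $t>0$ put

$$K_\lambda(x)=\int k(s)e^{\lambda s^2/2}\cos(sx)\,ds,\qquad T(t)=\operatorname{ave}_iK_{v/t^2}(W_i/t),$$

and let $\hat\zeta(b,v,t)=\log_2\{T(2t)/T(t)\}$, or 0 if this is undefined.

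The second is the Newton correction for a score ψ,

$$\hat\Delta=\sum_iX_i\psi(W_i)\Big/\sum_i\psi'(W_i),$$

taken to be 0 if the denominator vanishes. We use $\psi(u)=u$ and $\psi_\delta(u)=u/(u^2+\delta^2)$.

Let $\gamma=\min(1,\min J)$ and $\zeta^+=\max J$. Split the sample into one block of size $\lfloor n/2\rfloor$ and five of size $m=\lfloor n/10\rfloor$. The constants $L_0,C_0,L_1,L_2\ge1$ are chosen, in that order, in Sect. 5.3.

*Step 1.* Compute the least squares estimate $b_0$ from the large block. Put $\delta_j=2^{-j}L_0(d/n)^{1/2}$.

*Step 2.* On a new block compute $\hat\zeta(b_0,0,t_0)$ with $t_0=(d/n)^{1/(4+2\zeta^+)}$. Let $z$ be a nearest point of $J$.

*Step 3.* If $\delta_0>1$ or $\omega_z(\delta_0)<L_1d/n$, set $b=b_0$, $\delta=\delta_0$ and $\psi(u)=u$. Otherwise let $s$ be the last index with $\omega_z(\delta_s)\ge L_1d/n$. For $j=0,\dots,s-1$, set $b_{j+1}=b_j+\hat\Delta$, using $\psi_{\delta_j}$ and

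$$n_j=\lfloor(1-2^{-\gamma/2})\,2^{-\gamma(s-j)/2}m\rfloor$$

unused observations from the next block. Then set $b=b_s$, $\delta=\delta_s$ and $\psi=\psi_\delta$.

*Step 4.* On two new blocks compute corrections $\hat\Delta,\hat\Delta'$ at $b$ with score ψ. Let $v$ be $\hat\Delta^{\rm T}\hat\Delta'$ truncated to $[0,\delta^2]$.

*Step 5.* On the last block compute $\hat\zeta=\hat\zeta(b,v,L_2h(z))$.

The estimator $\tilde\zeta$ equals $z$ if $|z-1|\log(n/d)>3C_0$. Otherwise it is computed by taking $b=b_0$, $\delta=\delta_0$ and $\psi(u)=u$ in Step 3, and using $h(1)$ in Step 5.

## 4 Conclusion and discussion

Under (D), the unknown coefficients limit inference on ζ in the same way as additive normal noise with standard deviation σ. This is so even for binary covariates. Below $d^*$ the noise leaves the rate unchanged, and above $d^*$ its cost cannot be avoided.

We have not settled the case $\zeta=1$, $\kappa<1/2$. There the perturbation used in Theorem 1 can carry more information about β than the unperturbed density does, and inequality (8) below fails. Our algorithm establishes attainability only. Its tuning depends on $\kappa,A,J,\alpha$ and the moment bounds, and we make no claim about its performance in small samples.

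## 5 Appendix

Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. Integration gives $D_\zeta(t)\ge t^{\zeta-2}/\max(1,2-\zeta)$. Hence

$$\omega_\zeta(t)\ge t^\zeta/2\quad(\zeta\ne1),\qquad \min(\zeta,1)\le t\omega_\zeta'(t)/\omega_\zeta(t)\le2 .\tag{3}$$

In particular $(d/n)^{1/\min(\zeta,1)}\le\sigma\le(d/n)^{1/2}$. With $N_+=\max(N,1)$,

$$\sigma^2/h^2\le1+\log N_+,\qquad nh^{\zeta+2\kappa}=N_+(1+\log N_+)^{-(\zeta+2\kappa)/2}.\tag{4}$$

Treating $N\le n^{1/2}$ and $N>n^{1/2}$ separately shows that $h\to0$ as $n\to\infty$, uniformly in $d$.

By (4), $r$ has the oracle order exactly when $N=O(1)$. By (3), this means $d=O\{n\omega_\zeta(n^{-1/(\zeta+2\kappa)})\}$, and $\log N\asymp\log n$ when $d$ exceeds this threshold by a power of $n$. Corollary 1 therefore follows from the two theorems.

### 5.1 Proof of Lemma 1

The variable $\ell(U_j)$ is centred and independent of $\mathcal D_{j-1}$, so $(M_j)$ is a martingale. Thus $I_j=\mathbb EM_j^2$ is nondecreasing. By exchangeability,

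$$I_j=j\,\mathbb E\{M_j\ell(U_j)\}=j\,\mathbb E\{(M_j-M_{j-1})m_j\}\le j\,(I_j-I_{j-1})^{1/2}(\mathbb Em_j^2)^{1/2}.$$

Let $V=\max_{n<j\le2n}\mathbb Em_j^2$. We may suppose that $I_n>0$. For $n<j\le2n$,

$$\frac1{I_{j-1}}-\frac1{I_j}\ge\frac{I_j-I_{j-1}}{I_j^2}\ge\frac1{4n^2V}.$$

Summing over $j$ gives $1/I_n\ge1/(4nV)$. ∎

### 5.2 Proof of Theorem 1

Let $B\ge1$ be a constant to be chosen at the end. Until then, $c$ and $C$ do not depend on it. Put

$$\tau=B^{-1/2}h,\qquad\varepsilon=\lambda r,\qquad\lambda_0=B^{-\kappa/2}.$$

Then $\varepsilon\le\tau^\kappa$. For large $n$, τ is small and $\varepsilon\le\min(1,\zeta/4)$. The prior π is uniform on $[-\sigma d^{-1/2},\sigma d^{-1/2}]^d$, so that $|\beta|\le\sigma\le1$.

**The two densities.** Fix an even integer $\nu>\zeta+\kappa+4$, put $p=\nu+2$, and define the density

$$f_0(u)=c_*|u|^{\zeta-1}/(1+u^\nu).$$

Let $H$ be a real even Schwartz function whose Fourier transform equals 1 on $[-1,1]$. Choose Schwartz functions $E_0,\dots,E_{p-1}$ with Fourier transforms supported in $(1,2)$ and $E_j^{(i)}(0)=\mathbf 1\{i=j\}$ for $i,j<p$. They exist because monomials are linearly independent on $(1,2)$.

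For a real, even, integrable $q$ supported in $[-1,1]$, let $Sq$ be the real even part of

$$H*q-\sum_{j<p}(H*q)^{(j)}(0)E_j .$$

The map $S$ is linear, and the Fourier transform of $q-Sq$ vanishes on $[-1,1]$. The function $Sq$ vanishes to order $p$ at 0, and each of its Schwartz seminorms is $O(\|q\|_1)$. Therefore

$$|Sq(x)|\le C\|q\|_1\min(|x|^p,|x|^{-p}).\tag{5}$$

Now take

$$q(x)=\varepsilon^{-1}|x|^{\zeta-1}(|x|^\varepsilon-1)\mathbf 1\{|x|\le1\},\qquad Q=q-Sq,$$

$$g(u)=c_*\varepsilon\tau^{\zeta-1}Q(u/\tau),\qquad f_\theta=f_0+\theta g\quad(0\le\theta\le1).$$

We have $|q(x)|\le|x|^{\zeta-1}|\log|x||$, so $\|q\|_1\le C$. Also $g$ is even and $\int g=0$.

Write $x=u/\tau$. For $|x|\le1$, (5) and $\varepsilon\le\tau^\kappa$ give

$$\frac{f_1(u)}{c_*|u|^{\zeta-1}}=|x|^\varepsilon+O(u^\nu+\varepsilon|x|^{p+1-\zeta})=|x|^\varepsilon\{1+O(|u|^\kappa)\}.$$

In this range $|g|/f_0\le C\varepsilon(1+|\log|x||)$. For $|x|>1$ we have $|g|/f_0\le C\varepsilon|x|^{-\zeta-1}$. Thus, for large $n$, $f_\theta\ge\frac12\min(1,|x|^\varepsilon)f_0$, and each $f_\theta$ is a density. Integrating these bounds gives, uniformly in θ,

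$$\int|g|^jf_\theta^{1-j}\le C\varepsilon^j\tau^\zeta,\qquad j=2,3.\tag{6}$$

For $\tau\le|u|\le1$ we have $\varepsilon\le|u|^\kappa$ and $0\le1-|x|^{-\varepsilon}\le\tau^\kappa\log|x|\le|u|^\kappa/\kappa$. It follows that, on all of $[-1,1]$,

$$f_1(u)=c_*\tau^{-\varepsilon}|u|^{\zeta+\varepsilon-1}\{1+O(|u|^\kappa)\},\qquad 1\le\tau^{-\varepsilon}\le e^{1/\kappa}.$$

Moreover $f_1\le Cf_0$, and $f_0$ has a finite fourth moment. So, for a fixed large $A_0$, the densities $f_0$ and $f_1$ define $F_0\in\mathcal F(\zeta)$ and $F_1\in\mathcal F(\zeta+\varepsilon)$.

Let $P_\theta$ be the marginal law of the sample under π and $f_\theta$. Its density is a polynomial in θ, and its score is the variable $M_n$ of Lemma 1 with $\ell=g/f_\theta$. Integrating over θ,

$$\mathrm{TV}(P_0,P_1)\le\tfrac12\sup_\theta(\mathbb E_\theta M_n^2)^{1/2}.\tag{7}$$

If $N\le1$, Jensen's inequality and (6) give $\mathbb E_\theta M_n^2\le Cn\varepsilon^2\tau^\zeta\le C\lambda^2$, as required.

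Assume from now on that $N>1$. Then

$$n\varepsilon^2\tau^\zeta\le\lambda^2N,\qquad N\le2d.\tag{8}$$

The second inequality follows from (3) if $\zeta\ne1$, and from $\sigma^{1+2\kappa}\le\sigma^2$ if $\zeta=1$. Put $R=\sigma/\tau=\{B(1+\log N)\}^{1/2}\ge1$.

Three lemmas are needed. The first says that the posterior of β remains spread out.

**Lemma 2** *Let $w$ be the posterior density of β with respect to π, given $j\le2n$ observations under $f_\theta$. There is a constant $B_0$ such that $\mathbb P_\theta\{w(\beta)>e^{B_0d}\}\le e^{-d}$.*

*Proof* Put $\rho=\min(\zeta,1)/\nu$ and $\chi(y)=y^{1+\rho}-1-(1+\rho)(y-1)\ge0$. Define

$$\Xi(t)=\int f_0(u)^{1+\rho}f_0(u+t)^{-\rho}du-1=\int f_0(u+t)\,\chi\Big\{\frac{f_0(u)}{f_0(u+t)}\Big\}du .$$

First let $|t|\le1$. For $|u|>2|t|$, the logarithm of the density ratio is at most $C|t|(1+|\zeta-1|/|u|)\le C$ in absolute value. This region therefore contributes at most

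$$Ct^2\int_{|u|>2|t|}\{1+(\zeta-1)^2u^{-2}\}f_0(u)\,du\le C\omega_\zeta(|t|).$$

If $\zeta=1$, the same estimate applies on the whole line. If $\zeta\ne1$, use $\chi(y)\le y^{1+\rho}+\rho$ on $|u|\le2|t|$ and rescale by $|t|$. The singularities are integrable, because $\rho(\zeta-1)<1$ and $(1+\rho)(\zeta-1)>-1$. The contribution is at most $C|t|^\zeta\le C\omega_\zeta(|t|)$.

For $|t|>1$ use

$$f_0(y)^{-\rho}\le C(1+|y|)^2+C|y|^{-\rho(\zeta-1)}\mathbf 1\{|y|\le1\}.$$

The last term is bounded if $\zeta\le1$. If $\zeta>1$, it is integrable and $f_0$ is bounded. Hence $\Xi(t)\le Ct^2$.

By (3), the two ranges combine to give $\Xi(t)\le C\omega_\zeta(\sigma)(1+t^2/\sigma^2)$ for all $t$. So

$$\mathbb E\,\Xi(X_1^{\rm T}b)\le Cd/n\qquad(|b|\le\sigma).\tag{9}$$

Let $p_{\theta,b}=\prod_{i\le j}f_\theta(Y_i-X_i^{\rm T}b)$ and $p_\theta=\int p_{\theta,b}\,\pi(db)$. Then $w(\beta)=V_1V_2V_3$, where

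$$V_1=p_{\theta,\beta}/p_{0,\beta},\qquad V_2=p_{0,\beta}/p_{0,0},\qquad V_3=p_{0,0}/p_\theta .$$

By (6) and (8), $\mathbb E_\theta V_1=\mathbb E_0V_1^2\le(1+\int g^2/f_0)^{2n}\le e^{Cd}$. By (9),

$$\mathbb E_\theta V_2^{\rho/2}\le(\mathbb E_0V_1^2\ \mathbb E_0V_2^\rho)^{1/2}\le e^{Cd}.$$

Finally $\mathbb E_\theta V_3\le1$. Apply Markov's inequality to each event $\{V_i>e^{B_0d/3}\}$ and take $B_0$ large. ∎

The second lemma says that a new covariate vector projects any such measure to one with little high-frequency content.

**Lemma 3** *Let $\Pi\le e^{B_0d}\pi$ be a fixed measure of mass at most 1, and let μ be its image under $b\mapsto X_1^{\rm T}b/\tau$. Then the Fourier transform of μ satisfies*

$$\sup_{|t|\ge1}\mathbb E|\hat\mu(t)|^2\le2\exp\{-c\min(R^2,d)\}.$$

*Proof* Let $\varphi_k$ be the characteristic function of $X_{1k}$, and let ξ be the difference of two independent copies of $X_{1k}$. The function

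$$\{1-|\varphi_k(x)|^2\}^{1/2}=\{\mathbb E|1-e^{ix\xi}|^2/2\}^{1/2}$$

is even and subadditive. It is at least $|x|/2$ for $|x|\le x_0$, where $x_0>0$ depends only on $\mu_4$. Therefore the set $\mathcal B_k=\{x:1-|\varphi_k(x)|^2<\eta\}$ meets each interval of length $x_0$ in a set of diameter at most $4\eta^{1/2}$.

Put $y=|t|Rd^{-1/2}$ and $\eta=c_1\min(y^2,1)$, with $c_1\in(0,1)$. Covering by intervals of length $x_0$ shows that $\mathcal B_k$ occupies a fraction at most $Cc_1^{1/2}$ of any interval of length $2y$.

For fixed $b'$ and $b\sim\pi$, the variables $x_k=t(b_k-b_k')/\tau$ are independent and uniform on intervals of length $2y$. The Π-measure of the event that at least $d/2$ of them satisfy $x_k\in\mathcal B_k$ is thus at most

$$e^{B_0d}\,2^d\,(Cc_1^{1/2})^{d/2}\le e^{-d},$$

provided that $c_1$ is small. Off this event, $\prod_k|\varphi_k(x_k)|\le e^{-\eta d/4}$, and $\eta d\ge c_1\min(R^2,d)$. The result follows from

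$$\mathbb E|\hat\mu(t)|^2=\iint\prod_k\varphi_k(x_k)\,\Pi(db)\,\Pi(db').\qquad∎$$

The third lemma says that convolution with such a measure nearly removes $Q$.

**Lemma 4** *Let μ be a random measure of mass at most 1 with $\mathbb E\int x^2d\mu\le R^2$ and $\sup_{|t|\ge1}\mathbb E|\hat\mu(t)|^2\le\Lambda$, where $0<\Lambda\le1$. Then $\mathbb E\|Q*\mu\|_1\le CR^{1/2}\Lambda^c$.*

*Proof* For $0<y\le1$, write $q_1=q\mathbf 1\{|x|>y\}$, $q_2=q-q_1$ and $Q_i=q_i-Sq_i$. Since $|q(x)|\le C|x|^{\zeta/2-1}$, (5) gives

$$\|Q_2\|_1\le Cy^{\zeta/2},\qquad\|Q_1\|_1\le C,\qquad\|Q_1\|_2\le C/y .$$

The Fourier transform of $Q_1$ vanishes on $[-1,1]$. By Plancherel's identity, $\mathbb E\|Q_1*\mu\|_2^2\le C\Lambda/y^2$.

For $L\ge1$, the integral of $|Q_1*\mu|$ outside $[-2L,2L]$ is at most $\int_{|x|>L}|Q_1|+C\mu(|x|>L)$. This has expectation at most $CR^2/L^2$. Applying the Cauchy–Schwarz inequality inside the interval, we obtain

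$$\mathbb E\|Q*\mu\|_1\le C\{y^{\zeta/2}+(L\Lambda)^{1/2}/y+R^2/L^2\}.$$

Take $y=\Lambda^{1/8}$ and $L=R\Lambda^{-1/4}$. ∎

**Completion of the proof.** Fix θ and $j\le2n$. Let $\bar\mu$ be the conditional law of $X_j^{\rm T}\beta$ given $\mathcal D_{j-1}$ and $X_j$. Bayes' formula gives

$$m_j=(g*\bar\mu)(Y_j)/(f_\theta*\bar\mu)(Y_j),\qquad\text{so}\qquad\mathbb E|m_j|=\mathbb E\|g*\bar\mu\|_1 .$$

Split the posterior given $\mathcal D_{j-1}$ according to whether $w\le e^{B_0d}$. The part with $w>e^{B_0d}$ has expected mass at most $e^{-d}$, by Lemma 2. The other part is independent of $X_j$ and supported in $\{|b|\le\sigma\}$, so Lemmas 3 and 4 apply to it. Hence

$$\mathbb E|m_j|\le C\varepsilon\tau^\zeta R^{1/2}\exp\{-c\min(R^2,d)\}.$$

By (6) and Jensen's inequality, $\mathbb E|m_j|^3\le C\varepsilon^3\tau^\zeta$. Also $\mathbb Em_j^2\le(\mathbb E|m_j|\,\mathbb E|m_j|^3)^{1/2}$. Lemma 1 and (8) now yield

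$$\mathbb E_\theta M_n^2\le C\lambda^2N\{B(1+\log N)\}^{1/8}\big(N^{-cB}+e^{-cN/2}\big).$$

Choose $B=\max(1,2/c)$. The right side is then at most $C\lambda^2$ for all $N>1$, and (7) proves the total variation bound. The bound for estimators follows by considering the test that selects the $\zeta_j$ nearer to $\hat\zeta$. ∎

### 5.3 Proof of Theorem 2

Constants are now uniform over the distributions in the theorem. Write $\Delta=\beta-b$ and $\|\Delta\|_*=(d\sum_k\Delta_k^4)^{1/4}$. Then

$$|\Delta|\le\|\Delta\|_*,\qquad\sum_k|\Delta_k|^3\le d^{-1/2}\|\Delta\|_*^3 .\tag{10}$$

So this norm controls both the size of $X^{\rm T}\Delta$ and its departure from normality. We also use the bound $\mathbb E|X^{\rm T}u|^p\le C_p|u|^p$, which follows from (D) and the Marcinkiewicz–Zygmund inequality.

**Lemma 5** *Let $\|\Delta\|_*\le\delta$, $0\le v\le\delta^2$ and $0<t\le1/2$. Put*

$$\mathcal E=t^\kappa+e^{2\delta^2/t^2}\left\{(nt^\zeta)^{-1/2}+(|\zeta-1|+t^\kappa)\,\frac{|v-|\Delta|^2|+\delta^2d^{-1/2}}{t^2}\right\}.$$

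*There is a constant $C_1$ such that, if $C_1\mathcal E\le1$, the estimate from a block of size $m$ satisfies $|\hat\zeta(b,v,t)-\zeta|\le C_1\mathcal E$ with probability at least $1-\alpha/5$.*

*Proof* Let $\lambda=v/t^2$, $p=\zeta^++\kappa+2$ and $\Phi(y)=\mathbb EK_\lambda(U/t+y)$. Integration by parts shows that $|K_\lambda^{(j)}(x)|\le C_{j,l}\,e^\lambda(1+|x|)^{-l}$ for all $j$ and $l$. It also gives

$$\Phi^{(j)}(y)=-\int K_\lambda^{(j+1)}(x+y)\{F(tx)-\tfrac12\}\,dx .$$

By (1), for almost every $x$,

$$F(tx)-\tfrac12=\tfrac12at^\zeta\big[x+O\{(|\zeta-1|+t^\kappa)(1+|x|)^p\}\big].$$

The linear term integrates to zero when $j\ge1$. Hence

$$|\Phi^{(j)}(y)|\le Ce^\lambda t^\zeta(|\zeta-1|+t^\kappa)(1+|y|)^p,\qquad j=2,3 .$$

Let $Z$ be standard normal. In $\mathbb ET(t)=\mathbb E\Phi(X^{\rm T}\Delta/t)$, replace the coordinates of $X$ one at a time by standard normal variables, as in Lindeberg's method. The Taylor terms of order at most two cancel, and the remainders are controlled by $\Phi'''$ and (10). Then change the variance from $|\Delta|^2/t^2$ to λ, using $\partial_s\mathbb E\Phi(s^{1/2}Z)=\frac12\mathbb E\Phi''(s^{1/2}Z)$. The result is

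$$|\mathbb ET(t)-\mathbb E\Phi(\lambda^{1/2}Z)|\le Ce^\lambda t^\zeta(|\zeta-1|+t^\kappa)\Big(1+\frac\delta t\Big)^p\left\{\frac{\delta^3}{t^3d^{1/2}}+\frac{|v-|\Delta|^2|}{t^2}\right\}.$$

By the definition of $K_\lambda$ and (1),

$$\mathbb E\Phi(\lambda^{1/2}Z)=\mathbb EK(U/t)=a\,c_\zeta t^\zeta\{1+O(t^\kappa)\},\qquad c_\zeta=\zeta\int_0^\infty K(x)x^{\zeta-1}dx\ge c .$$

For the variance, $(1+|x+y|)^{-p}\le(1+|x|)^{-p}(1+|y|)^p$ and $G(u)\le2Au^\zeta$ give

$$\operatorname{var}T(t)\le Cn^{-1}e^{2\lambda}t^\zeta(1+\delta/t)^p .$$

Any fixed power of $1+\delta/t$ is $O(e^{\delta^2/t^2})$. Thus $T(t)/(ac_\zeta t^\zeta)-1$ has root mean square at most $C\mathcal E$, and the same holds at $2t$. Apply Chebyshev's inequality and take logarithms. ∎

**Lemma 6** *Suppose that $1\notin J$. There are constants $\eta\in(0,1)$, $D_0$ and $C$ with the following property. Let $\delta\le1$, $D_\zeta(\delta)\ge D_0$ and $\|\Delta\|_*\le\eta\delta$. Compute $\hat\Delta,\hat\Delta'$ with $\psi_\delta$ from independent blocks of size $l$, and suppose that $\vartheta=d/\{l\,\omega_\zeta(\delta)\}\le1$. Then, with probability at least $1-C\vartheta$,*

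$$\|\Delta-\hat\Delta\|_*\le\eta\delta/2,\qquad|\hat\Delta^{\rm T}\hat\Delta'-|\Delta|^2|\le C\delta^2d^{-1/2}.$$

*Proof* Write $D=D_\zeta(\delta)$, $\psi=\psi_\delta$ and $w(u)=(u^2+\delta^2)^{-1}$. Since $\psi(u)=\operatorname{Re}(u+i\delta)^{-1}$, we have $|\psi^{(j)}|\le j!\,w^{(j+1)/2}$. Also $w\le\delta^{-2}$, and

$$\mathbb Ew(U)\le2\int_0^\infty w^{3/2}G\le CD,\qquad w(u+y)\le2w(u)(1+y^2/\delta^2).$$

Hence, for unit vectors $u$, vectors $\Delta'$ with $|\Delta'|\le\delta$, and $0\le j\le4$,

$$\mathbb E\{|X^{\rm T}u|^jw(U+X^{\rm T}\Delta')\}\le CD.\tag{11}$$

*The denominator.* We have $\mathbb E\psi'(U)=-\int_0^\infty\psi''G$. Replacing $G(u)$ by $a\min(u,1)^\zeta$ turns this into

$$a\zeta\int_0^1\psi'(u)u^{\zeta-1}du=a\zeta\Big\{\psi(1)-(\zeta-1)\int_0^1u^{\zeta-1}w(u)\,du\Big\}.$$

The last integral is at least $(D-1)/2$. Splitting at any $x\in(0,1]$ and using (1), the replacement causes an error of at most $Cx^\kappa D+Cx^{-2}$. Choose $x$ small and then $D_0$ large. Since $J$ is bounded away from 1, we obtain $|\mathbb E\psi'(U)|\ge cD$.

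Put

$$\hat\Gamma=(lD)^{-1}\sum_i\psi'(W_i),\qquad\Gamma=\mathbb E\hat\Gamma,\qquad V=(lD)^{-1}\sum_iX_i\psi(W_i).$$

By (11), $|\Gamma-\mathbb E\psi'(U)/D|\le C\eta$. So $c\le|\Gamma|\le C$ for small η.

*The numerator.* Expand $\psi(W)$ and $\psi'(W)$ about $W-\Delta_kX_{k}$, which is independent of the $k$th coordinate $X_k$. Using $\mathbb EX_k=0$, $\mathbb EX_k^2=1$ and (11), we find that $\mathbb EV=\Gamma\Delta+\Theta$ with $|\Theta_k|\le C\Delta_k^2/\delta$. Therefore

$$|\Theta|\le C\eta^2\delta d^{-1/2},\qquad\|\Theta\|_*\le C\eta^2\delta .$$

Let $Z=V-\mathbb EV$, and note that $(lD)^{-1}=\vartheta\delta^2/d$. By (11),

$$\mathbb EZ_k^4\le C\{(lD)^{-2}+\delta^{-2}(lD)^{-3}\}\le C(lD)^{-2}.$$

Together with the corresponding second moment bounds, this gives

$$\operatorname{var}\hat\Gamma\le C\vartheta/d,\qquad\operatorname{cov}Z\preceq C\vartheta\delta^2d^{-1}I,\qquad\mathbb E\|Z\|_*^4\le C\vartheta^2\delta^4.\tag{12}$$

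*The two assertions.* Outside an event of probability $C_\eta\vartheta$, both blocks satisfy $|\hat\Gamma-\Gamma|\le\eta d^{-1/2}$ and $\|Z\|_*\le\eta^2\delta$. Then

$$\|\hat\Delta-\Delta\|_*=\|(\Gamma-\hat\Gamma)\Delta+\Theta+Z\|_*/|\hat\Gamma|\le C\eta^2\delta,$$

with $C$ independent of η. Fixing η small proves the first assertion.

By (12), $(\mathbb EV)^{\rm T}(Z+Z')+Z^{\rm T}Z'$ has second moment at most $C\vartheta\delta^4/d$. Outside a further event of probability $C\vartheta$, we therefore have $V^{\rm T}V'=\Gamma^2|\Delta|^2+O(\delta^2d^{-1/2})$. Division by $\hat\Gamma\hat\Gamma'=\Gamma^2+O(d^{-1/2})$ proves the second. ∎

We now follow the algorithm. Each step is allowed to fail with probability $\alpha/5$, conditionally on the success of the earlier steps. For part (ii), set $\eta=1$.

*Step 1.* We use the following consequence of Oliveira (2016, Theorem 1.1). Suppose that $l$ independent, identically distributed vectors satisfy $\mathbb EXX^{\rm T}=I$ and $\mathbb E(X^{\rm T}u)^4\le H_4$ for all unit $u$. If $l\ge CH_4\{d+\log(2/\alpha')\}$, where $C$ is absolute, then $\Sigma=\sum_{i\le l}X_iX_i^{\rm T}\succeq(l/2)I$ with probability at least $1-\alpha'$.

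Taking $H_4=\max(3,\mu_4)$ and $\alpha'=\alpha/10$, this applies to the large block if $c_0$ is small and $n$ is large. On that event, conditionally on the covariates,

$$\mathbb E\|b_0-\beta\|_*^4\le3Ad\sum_k(\Sigma^{-1})_{kk}^2\le C(d/n)^2 .$$

So $\|b_0-\beta\|_*\le\eta\delta_0$ with the required probability if $L_0$ is large.

*Step 2.* If $d/n$ is below a small constant, Lemma 5 gives $|z-\zeta|\le C(d/n)^c$. Otherwise we use $|z-\zeta|\le\zeta^+$. In both cases $|z-\zeta|\log(n/d)\le C_0$ for a constant $C_0$.

Suppose that $1\notin J$. The last inequality gives $u^{z-\zeta}\asymp1$, and hence $D_z(u)\asymp D_\zeta(u)$, for $(d/n)^{1/\gamma}\le u\le1$. By (3), the values of σ at $z$ and ζ are comparable, and so are the values of $N$. When $N\le1$ we have $h=\sigma N^{-1/(\zeta+2\kappa)}$ and $|\log N|\le C\log(n/d)$. Consequently,

$$|z-\zeta|\log(n/d)\le C_0\quad\Longrightarrow\quad\sigma(z)\asymp\sigma(\zeta),\quad h(z)\asymp h(\zeta).\tag{13}$$

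Since $r\log(n/d)$ is bounded, (13) also justifies the comparison made after Theorem 2.

*Step 3.* Suppose that the iteration is used. For $j\le s$ we have $\delta_j\ge\sigma(z)$, so

$$D_\zeta(\delta_j)\ge cD_z(\delta_0)\ge cL_1/L_0^2 .$$

By (3), $1\ge\omega_z(\delta_j)\ge2^{\gamma(s-j)}L_1d/n$. For large $L_1$ it follows that $D_\zeta(\delta_j)\ge D_0$, that $n_j\ge1$, and that

$$d/\{n_j\omega_\zeta(\delta_j)\}\le CL_1^{-1}2^{-\gamma(s-j)/2}.$$

Repeated use of Lemma 6 gives $\|\beta-b_s\|_*\le\eta\delta_s$, with total failure probability at most $C/L_1$.

Whichever branch is taken, we now have

$$\|\Delta\|_*\le\delta\le C\sigma(\zeta).\tag{14}$$

The second inequality follows from the stopping rule, (3) and (13). If $\delta_0>1$, it holds because $d/n$ is then bounded below. For $\tilde\zeta$, (14) holds with $\sigma(1)$ in place of $\sigma(\zeta)$, by the definition of $\delta_0$.

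*Step 4.* We claim that

$$|v-|\Delta|^2|\le C\delta^2d^{-1/2}.\tag{15}$$

For $\psi=\psi_\delta$, this follows from Lemma 6 with $\vartheta\le C/L_1$. For $\psi(u)=u$, each correction has mean Δ and covariance at most $CI/n$. Their inner product thus has mean $|\Delta|^2$ and variance at most $C(\delta_0^2/n+d/n^2)\le C\delta_0^4/d$, and Chebyshev's inequality applies. Truncation cannot increase the error.

*Step 5, part (i).* Let $\sigma,N,h,r$ be evaluated at ζ, and put $t=L_2h(z)$. By (4), (13) and (14), for large $L_2$,

$$\delta^2/t^2\le CL_2^{-2}(1+\log N_+),\qquad e^{2\delta^2/t^2}\le(eN_+)^{1/8}.\tag{16}$$

By (3), $nh^\zeta\le2d\max(1,h^2/\sigma^2)$. Therefore

$$\delta^2t^{-2}d^{-1/2}\le C(1+\log N_+)(nh^\zeta)^{-1/2}.$$

Now $(nh^\zeta)^{-1/2}=r\,(nh^{\zeta+2\kappa})^{-1/2}$, so (4), (15) and (16) give

$$\mathcal E\le Cr\{1+N_+^{-3/8}(1+\log N_+)^C\}\le Cr .$$

Both $t$ and $r$ tend to zero uniformly, and Lemma 5 proves (i).

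*Step 5, part (ii).* If $|z-1|\log(n/d)>3C_0$, then $|z-\zeta|\le|\zeta-1|/2$, as required.

Otherwise $|\zeta-1|\log(n/d)\le4C_0$. Evaluate $\sigma,N,h,r$ at 1 and put $t=L_2h$, so that (16) again holds. Since $\sigma^{\zeta-1}\asymp1$ and $\sigma(1+\log N_+)^{-1/2}\le h\le1$, we have $h^{\zeta-1}\ge c(1+\log N_+)^{-C}$. As in part (i), it follows that $e^{2\delta^2/t^2}(nt^\zeta)^{-1/2}\le Cr$.

Because $\kappa\ge1/2$, we have $N_+\le d$. Hence (16) gives

$$e^{2\delta^2/t^2}\delta^2t^{-2}d^{-1/2}\le CL_2^{-2},$$

with $C$ independent of $L_2$. Thus $\mathcal E\le C'r+CL_2^{-2}|\zeta-1|$, where only $C'$ depends on $L_2$. Choose $L_2$ so large that $C_1CL_2^{-2}\le1/(2+2\zeta^+)$. Then $C_1\mathcal E\le1$ for large $n$, and Lemma 5 proves (ii). ∎

## References

Carroll, R. J., Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association, 83*, 1184–1186.

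Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *The Annals of Statistics, 26*, 434–448.

El Karoui, N., Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research, 19*(5), 1–66. arXiv:1608.00696.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics, 19*, 1257–1272.

Hall, P., Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics, 12*, 1079–1084.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *The Annals of Statistics, 3*, 1163–1174.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

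Lai, P. Y., Lee, S. M. S. (2005). An overview of asymptotic properties of $L_p$ regression under general classes of error distributions. *Journal of the American Statistical Association, 100*, 446–458.

Lai, P. Y., Lee, S. M. S. (2013). Estimation of central shapes of error distributions in linear regression problems. *Annals of the Institute of Statistical Mathematics, 65*, 105–124.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *The Annals of Statistics, 24*, 307–335.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields, 166*, 1175–1194.

Stefanski, L. A., Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics, 21*, 169–184.
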